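# Tight Atomic Norm Relaxations from Logarithmically Many Uniform Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multirate sampling system observes a sum of $s$ complex exponentials through $p$ slow uniform samplers. Each sampler folds the spectrum, so spikes can collide and cancel. The existing guarantee for atomic norm minimization in this setting assumes that some sampler keeps the spikes apart.

We remove this assumption. Fix $p$, $s$ and $g>\log_2(2s)$. Draw the rates at random, and let the samplers take sufficiently large numbers $n_1,\dots,n_p$ of samples on a common window. With high probability, atomic norm minimization then recovers, exactly and stably, *every* resolvable $s$-sparse spectrum in a band of $c\,(n_1\cdots n_p)^{1/g}$ resolution cells. A spectrum is resolvable if it has a dual certificate for continuous-time observation of a slightly shorter window. This covers all well separated spectra and all positive spectra. Explicit prime-power rates achieve the same exponent. If $2s=2^k$ and the samplers split into $k$ balanced groups, no stable estimator has a better exponent. On long windows, exactly $\lfloor\log_2 s\rfloor+2$ samplers are needed to reach arbitrarily low rates. The constants depend on $p$ and $s$, among the fixed parameters, and are not explicit.

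## I. Introduction

### A. Background on sub-Nyquist line spectral estimation

A line spectrum is a measure $\mu^\star=\sum_{k=1}^{s}c_k\delta_{f_k}$ with complex amplitudes and real frequencies in a band $[0,W]$. One wants to recover it from finitely many values of its waveform, where the waveform of a measure $\mu$ is
$$x_\mu(t)=\int e^{i2\pi ft}\,d\mu(f).$$
Convex methods do this without a frequency grid, from Nyquist-rate samples [3], [4] or from a random subset of them [5]. Multirate systems [6] use a few slow uniform clocks instead.

Ferreira Da Costa and Dai [1], [2] studied atomic norm minimization for such systems. The guarantee stated in [1] requires the spikes to remain separated *after aliasing* in at least one sampler. It announces recovery modulo a frequency of the order of the product of the rates. That range cannot hold in general: two undelayed samplers of rates $F_1,F_2$ have the same output on $\delta_0+\delta_{F_1+F_2}$ and on $\delta_{F_1}+\delta_{F_2}$. We take our question from [1], but use none of its results.

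Non-convex methods based on the Chinese remainder theorem handle all supports on a grid with a number of samplers at least proportional to $s$ [7], [8]. Sharp ranges are known for two frequencies [9], and a few samplers suffice for random supports on a grid [10]. Uniqueness for almost exponentially many points is known for generic projections in discrete tomography [11], and there are related results on list recovery of codes [12], [13]. These works do not address the tightness of a convex relaxation off the grid.

### B. Notations

We write $\log$ for the logarithm in base two, $H$ for Shannon entropy in bits, and $\|\mu\|$ for the total variation of a measure. For a vector $a$ indexed by a finite set, $a(B)=\sum_{\xi\in B}a_\xi$.

The Bernstein space $\mathcal B_\tau$ consists of the bounded continuous functions on $\mathbb R$ whose distributional Fourier transform is supported in $[-\tau,\tau]$. It carries the supremum norm. The kernel $\kappa(u)=(\sin \pi u/\pi u)^2$ belongs to $\mathcal B_1$ and has integral one.

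### C. Atomic norm minimization

Suppose that $|y_t-x_{\mu^\star}(t)|\le\sigma$ for all $t$ in a finite set $\Lambda$. We consider the convex program
$$\min_\mu\ \|\mu\|\quad\text{subject to}\quad |x_\mu(t)-y_t|\le\sigma\quad(t\in\Lambda),\tag{1}$$
over complex measures on $[0,W]$. For $\sigma=0$, its value is the partial atomic norm of $y$. A *dual polynomial* is a function $Q(f)=\sum_{t\in\Lambda}\alpha_te^{i2\pi ft}$, and we put $\|Q\|_{\rm coef}=\sum_t|\alpha_t|$.

We call $\mu^\star$ *$\tau$-resolvable* if some $\phi\in\mathcal B_\tau$ satisfies $\|\phi\|_\infty\le1$ and $\phi(f_k)c_k=|c_k|$ for all $k$. This is the dual certificate of an observer who sees the whole waveform on $[-\tau,\tau]$.

Positive spectra are resolvable, with $\phi=1$. So are all spectra whose frequencies are $1.26/\tau$ apart. Indeed, for $n\ge10^3$, any signs at $1.26/n$-separated points of the circle are interpolated by a trigonometric polynomial of degree $n$ bounded by one [4]. It suffices to dilate it by $n/\tau$ with $n$ large.

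## II. Multirate line spectral estimation

### A. Problem statement

A multirate system has rates $F_1,\dots,F_p$, known delays $\gamma_1,\dots,\gamma_p$ and a window $[-T,T]$. Its sampling set is
$$\Lambda=[-T,T]\cap\bigcup_{l=1}^p\left(\gamma_l+F_l^{-1}\mathbb Z\right).$$
Sampler $l$ sees frequencies only through the aliased distance
$$d_l(f,f')=\operatorname{dist}(f-f',F_l\mathbb Z).$$
We want a single system to work for all resolvable spectra with at most $s$ spikes. This includes spectra that are chosen after the rates and have collisions in every sampler.

### B. Contributions

We study two questions.

- Over how wide a band is Program (1) tight for all these spectra?
- How many samplers does this take, and could another estimator do better?

Section III states the recovery guarantee and proves its limits. Section IV shows that suitable rates force all small aliasing patterns to obey an entropy inequality. Section V turns that inequality into dual certificates. Section VI derives two exact thresholds and a reduced program whose number of variables does not depend on the bandwidth.

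The use of entropic Brascamp–Lieb inequalities [14] to control collisions comes from the work of Brakensiek, Chen, Dhar and Zhang on codes [12]. Quantitative nondivergence [15] is combined with submodular dimension counts in [16]. Expansion is known to imply $\ell_1$ recovery for finite dictionaries [17], but with a loss in the constant, which here would be a loss in the exponent. Our main new tools are a null space inequality without this loss (Lemma 6) and a transfer of certificates from continuous time to multirate samples (Theorem 9).

## III. Main results

### A. Recovery guarantee

**Theorem 1** (Tightness of the multirate relaxation). *Fix integers $p,s\ge1$, reals $g>\log(2s)$ and $\tau,\delta\in(0,1)$, and distinct primes $q_1,\dots,q_p$. There exist $c,C>0$, depending only on these parameters, with the following property. Consider either of two cases.*

- **(R)** *The rates $F_l$ are independent and uniform on $[L_l,2L_l]$, with $TL_l\ge C$ and*
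$$TW\le c\prod_l(TL_l)^{1/g}.$$
- **(P)** *The rates are $F_l=F_0m_l$, where $m_l$ is a positive power of $q_l$, with $TF_0\ge C$ and*
$$W\le cF_0\prod_l m_l^{1/g}.$$

*Then the following holds with probability at least $1-\delta$ in case (R), and always in case (P). For all delays, every $\tau T$-resolvable $\mu^\star$ with at most $s$ spikes in $[0,W]$, and all noise bounded by $\sigma$, every solution $\mu$ of (1) satisfies*
$$\sup_{|t|\le\tau T}|x_\mu(t)-x_{\mu^\star}(t)|\le C\sigma.\tag{2}$$
*If $\sigma=0$, then $\mu^\star$ is the unique solution.*

Since $\tau$ can be close to one, aliasing costs an arbitrarily small fraction of the resolution. With zero delays, the samples in case (P) lie on a common grid, as in [1]. The proof occupies Sections IV and V.

*Remark.* The theorem concerns fixed $p,s$ and many samples per sampler. The constants produced by the proof are far from practical. In case (P), the constant $c$ is ineffective.

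### B. Limits of recovery

The first obstruction is a cube of frequencies, the analogue of a switching component in tomography [11].

**Theorem 2** (Converse). *Consider arbitrary rates with $TF_l\ge1$ and arbitrary delays, and let $\tau\in(0,1)$.*

*(a) Split the samplers into groups $G_1,\dots,G_k$. For every $\sigma>0$ there is $C'=C'(p,k,\tau,\sigma)$ such that, if*
$$TW\ge C'\max_i\prod_{l\in G_i}TF_l,$$
*then two spectra in $[0,W]$, each with $2^{k-1}$ spikes of amplitude one, have samples within $\sigma$ of each other and waveforms that differ by at least $1$ somewhere on $[-\tau T,\tau T]$.*

*(b) If $p\le\log(2s)$ and $W\ge2^p\left(\max_lF_l+1.26/(\tau T)\right)$, then two distinct $\tau T$-resolvable spectra in $[0,W]$ with at most $s$ spikes have identical samples.*

*Proof.* Rescale to $T=1$, and assume $0\le\gamma_l<1/F_l$.

(a) Fix a small $\eta>0$. We choose $b_1,\dots,b_k$ in turn. Sort the multiples $b$ of $1/(2\tau)$ in $[0,W/k]$ into cells by recording, for each $l\in G_i$, the value of $b/F_l$ modulo one to precision $\eta/F_l$ and that of $b\gamma_l$ modulo one to precision $\eta$. There are at most $\prod_{l\in G_i}4F_l/\eta^2$ cells. For $C'$ large, one cell has more than $3^k$ elements. Two of them have a positive difference $b_i$ that is not a combination of $b_1,\dots,b_{i-1}$ with coefficients $0,\pm1$.

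At every sampling time of $G_i$, the number $b_it$ is within $3\eta$ of an integer. Hence $\prod_j(1-e^{i2\pi b_jt})$ has modulus at most $2^{k-1}6\pi\eta\le\sigma$ on $\Lambda$. Its $2^k$ frequencies are distinct multiples of $1/(2\tau)$, so its mean square on $[-\tau,\tau]$ is $2^k$. Its positive and negative terms give the two spectra.

(b) Let $b_l$ be the least multiple of $F_l$ that is at least $b_1+\dots+b_{l-1}+1.26/\tau$. Then $\prod_l(1-e^{i2\pi b_l(t-\gamma_l)})$ vanishes on $\Lambda$. Its $2^p\le2s$ frequencies lie in $[0,W]$ and are $1.26/\tau$ apart. Split its terms into two halves. ∎

Suppose that $2s=2^k$ and that the products in (a) are comparable. Then no estimator satisfying a bound like (2) can exceed the exponent $1/\log(2s)$.

For other values of $s$, the cube only excludes exponents above $1/\lfloor\log(2s)\rfloor$. The convex program has a further obstruction, so the logarithm in Theorem 1 cannot be rounded down.

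**Proposition 3.** *Let $s=62$, so that $\lfloor\log(2s)\rfloor=6$. For each $0<g<13/2$ there is a $p$ for which the conclusion of Theorem 1 fails in case (P), whatever the constants $c,C$.*

*Proof.* Take $n$ even with $p=13n/2>g(n+1)$. Use $F_0=1$, zero delays, $T\ge\max(C,1.26/\tau)$, and $m_l\in[F,q_lF)$ with $F\to\infty$. Form six groups of $n$ samplers and a seventh of $n/2$. Choose integers $b_i=O(F^n)$, divisible by all rates of group $i$, with $b_i>b_1+\dots+b_{i-1}$.

From $\{0,1\}^6\times\{0\}$ remove the four vertices $(*,*,1,1,1,1,0)$, and add the two vertices $(*,0,0,0,0,0,1)$. Let $\mu^\star$ have amplitude $(-1)^{\sum v_i}$ at $\sum v_ib_i$ for each of these 62 vertices $v$. This spectrum is resolvable.

Neighbours in direction $i$ cancel modulo the rates of group $i$. The image of $\mu^\star$ modulo $m_l$ is therefore a sum of at most $0,1,3,3,3,3,29$ dipoles $\delta_a-\delta_{a'}$, according to the group of $l$. There are at most $27.5n$ dipoles in all. List them sampler by sampler and deal them cyclically into 29 batches. Each batch involves a set $A$ of at most $n$ samplers, with one dipole each.

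Put $m_A=\prod_{l\in A}m_l$. By the Chinese remainder theorem, one dipole in $[0,m_A)$ reduces to all the dipoles of the batch. Convolve it with the law of $m_A\sum_{l\notin A}U_l$, where the $U_l$ are independent and uniform on $\{0,\dots,m_l-1\}$. This preserves its images for $l\in A$ and makes the others zero.

Summing over the batches gives a measure with the samples of $\mu^\star$ and norm at most $58<62$. Both measures lie in $[0,O(F^{n+1})]$, which is inside the band allowed in (P) for $F$ large. ∎

## IV. Aliasing patterns

In Sections IV and V we rescale to $T=1$, and we fix $g_0$ with $\log(2s)<g_0<g$.

### A. Admissible patterns

A *pattern* on a finite set $E$ is a family of partitions $\Pi_1,\dots,\Pi_p$. We write $[\xi]_l$ for the block of $\Pi_l$ containing $\xi$. Given weights $w_l\ge0$, the pattern is *$w$-admissible* if every random element $X$ of $E$ satisfies
$$\sum_lw_l\,H\big(X\mid[X]_l\big)\le H(X).\tag{3}$$
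Admissibility passes to subsets of $E$ and to smaller weights.

For $f\in\mathbb R^E$, let $\partial_lf$ list the differences $f_\xi-f_{\xi'}$ over pairs in a common block of $\Pi_l$. For a rational subspace $Y\subseteq\mathbb R^E$, put
$$\psi_w(Y)=\sum_lw_l\dim\partial_lY-\dim Y.$$

**Lemma 4.** *Suppose that $Y$ contains a vector with distinct coordinates, and that $\psi_w(Y)\le\psi_w(Y')$ for all rational $Y'\subseteq Y$. Then the pattern is $w$-admissible.*

*Proof.* The coordinate forms $\ell_\xi$ are distinct elements of the rational dual $Y^*$. Let $\mathcal K_l$ be spanned by their differences within blocks of $\Pi_l$. If $U\subseteq Y^*$ has annihilator $Y'$, then $\dim(U\cap\mathcal K_l)=\dim\partial_lY-\dim\partial_lY'$. The hypothesis thus reads
$$\sum_lw_l\dim(U\cap\mathcal K_l)\le\dim U\quad\text{for all }U.\tag{4}$$
Since $[X]_l$ determines $\ell_X+\mathcal K_l$, it suffices to show that (4) implies
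$$\sum_lw_lH(V\mid V+\mathcal K_l)\le H(V)$$
for every finitely supported random vector $V$. This is a discrete Brascamp–Lieb inequality [14], [12]. We recall its proof, by induction on the dimension.

Discard the indices with $\mathcal K_l=0$. The weights satisfying (4) form a polytope inside the unit cube, and by linearity we may assume that $w$ is a vertex. If no proper nonzero $U$ gives equality in (4), then at most one weight is nonzero and the claim is immediate.

Otherwise, let $U$ give equality. Then (4) holds in $U$ for the subspaces $U\cap\mathcal K_l$. By subtraction, it also holds in the quotient by $U$ for the images of the $\mathcal K_l$. With $\bar V=V+U$, the chain rule gives
$$H(V\mid V+\mathcal K_l)\le H(\bar V\mid V+U+\mathcal K_l)+H\big(V\mid\bar V,\,V+(U\cap\mathcal K_l)\big).$$
By induction, the weighted sum is at most $H(\bar V)+H(V\mid\bar V)=H(V)$. ∎

### B. Patterns created by the samplers

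We say that the system has *property $\mathsf S(N,K,R)$* if all $F_l\ge R$ and there are weights $w_l\ge0$ of sum $g_0$ for which the following holds.

> Let $0<r\le R$, and let $E\subset[0,W]$ have at most $N$ points, with mutual distances greater than $Kr$. Then every pattern on $E$ in which the blocks of $\Pi_l$ have $d_l$-diameter at most $r$ is $w$-admissible.

We establish this property from two published results.

*Quantitative nondivergence* [15, Theorem 5.2 and Proposition 3.2]. Let $h$ be a linear map from $\mathbb R^p$ to real $k\times k$ matrices, with $h(u)$ invertible on the $3^k$-fold dilate of a ball $O$. Suppose that
$$\sup_{u\in O}\|h(u)b_1\wedge\dots\wedge h(u)b_j\|\ge\varrho>0$$
for all independent $b_1,\dots,b_j\in\mathbb Z^k$. Then the fraction of $u\in O$ for which $h(u)\mathbb Z^k$ has a nonzero vector shorter than $\epsilon$ is at most $C'\epsilon^\alpha$. The constants $C',\alpha>0$ depend only on $p,k,\varrho$.

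*Subspace theorem* [18]. For each place $v\in\{\infty,q_1,\dots,q_p\}$, take $d$ independent rational linear forms $\ell_{v,j}$ in $d\ge2$ variables. For $\epsilon>0$, the nonzero $z\in\mathbb Z^d$ with $\prod_{v,j}|\ell_{v,j}(z)|_v\le\|z\|^{-\epsilon}$ lie in finitely many proper rational subspaces.

**Proposition 5.** *For every $N$ there is $K\ge1$ such that, for every $R$, the constants $c,C$ can be chosen to make $\mathsf S(N,K,R)$ hold with probability at least $1-\delta$ in case (R), and always in case (P).*

*Proof in case (R).* Let $M$ be a constant chosen below, and take $C\ge\max(2M,R)$. Define $n>1$ and weights of sum $g$ by
$$n^g=\prod_l(L_l/M),\qquad n^{w_l}=L_l/M.$$
It suffices to prove admissibility for these weights. Up to labels there are finitely many patterns on at most $N$ points. We treat one and take a union bound.

*Step 1: a minimizing subspace.* The value $\psi_w(Y)$ depends only on a vector of dimensions. A finite list of rational subspaces, independent of $w$, therefore always contains a minimizer $Y$ of $\psi_w$. Constants attached to $Y$ depend only on $p$ and $N$.

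Choose integer matrices $A_l$ of full row rank $k_l$ with kernel $\partial_lY$. Put $k=\sum k_l$ and $Af=(A_l\partial_lf)_l\in\mathbb R^k$, and let $\mathcal R$ be the range of $A$. Let $U=\bigoplus U_l$ with $U_l\subseteq\mathbb R^{k_l}$ rational. Then $Y'=A^{-1}U$ satisfies
$$\dim Y'=\dim\ker A+\dim(U\cap\mathcal R),\qquad\dim\partial_lY'\le\dim\partial_lY+\dim U_l.$$
We have $Y\subseteq\ker A$ and $\psi_w(Y')\ge\psi_w(Y)$. The choice $U=0$ gives $\ker A=Y$, and a general $U$ then gives
$$\dim(U\cap\mathcal R)\le\sum_lw_l\dim U_l.\tag{5}$$
If $k=0$, then $Y=\mathbb R^E$ and Lemma 4 applies. Assume $k\ge1$.

*Step 2: a lattice without short vectors.* Write $F_l=u_lL_l$ with $u\in[1,2]^p$. Let $D(u)$ multiply the block $\mathbb R^{k_l}$ by $u_ln^{w_l}=F_l/M$. Let $\Gamma$ act as $1/n$ on $\mathcal R$ and as the identity on $\mathcal R^\perp$. Set $h(u)=\Gamma D(u)$.

Consider a nonzero $\omega=b_1\wedge\dots\wedge b_j$ with integer $b_i$. We may take the $b_i$ in echelon form. Let $\chi_l$ count the pivots in block $l$. Replace each $b_i$ by its part in its pivot block, and call the resulting wedge product $\omega_\chi$. It is a nonzero integer multivector spanning a subspace $U=\bigoplus U_l$ with $\dim U_l=\chi_l$. Every other term in the expansion of $\omega$ uses later blocks. Hence the coefficient of $u^\chi$ in the polynomial $h(u)\omega$ is $n^{w\cdot\chi}\,\Gamma\omega_\chi$.

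The space $\bigwedge^j\mathbb R^k$ is the orthogonal sum of the spaces $\bigwedge^i\mathcal R\wedge\bigwedge^{j-i}\mathcal R^\perp$, on which $\Gamma$ acts as $n^{-i}$. The component of $\omega_\chi$ with $i=\dim(U\cap\mathcal R)$ is nonzero, as one sees by extending a basis of $U\cap\mathcal R$ to $U$. It is rational with bounded denominator, so its norm is at least some $c_1(p,N)>0$. By (5), the coefficient of $u^\chi$ has norm at least $c_1$.

The supremum of $\|h(u)\omega\|$ on any fixed ball is therefore bounded below, uniformly in $\omega$, $n$ and $w$. Cover $[1,2]^p$ by small balls and apply nondivergence. This gives $\epsilon_0(p,N,\delta)>0$ such that, with probability at least $1-\delta$ and for all patterns at once,
$$\|h(u)b\|\ge\epsilon_0\quad\text{for all }b\in\mathbb Z^k\setminus\{0\}.$$

*Step 3: conclusion.* Suppose that $f\in[0,W]^E$ realizes the pattern with tolerance $r\le R$. Then $\partial_lf=F_la_l+O(r)$ for integer vectors $a_l$. The vector $b=(A_la_l)_l$ satisfies $MD(u)b=Af+O(r)$, so
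$$\|h(u)b\|=O\!\left(\frac{W}{nM}+\frac RM\right).$$
Choose $M$ large and then $c$ small, so that this is less than $\epsilon_0$. It follows that $b=0$ and $Af=O(r)$. Thus $f$ is within $Kr/2$ of $Y=\ker A$ in the supremum norm, for some $K(p,N)$. If the coordinates of $f$ are more than $Kr$ apart, then $Y$ contains a vector with distinct coordinates, and Lemma 4 applies. ∎

*Proof in case (P).* Take $K\ge2N$ and $C>4NR$. Define $n^g=\prod m_l$ and $n^{w_l}=m_l$. We prove admissibility for the weights $(g_0/g)w$.

Join two points when they share a block. By conditioning on the connected component in (3), we may assume that the pattern is connected. Subtract one frequency from all of them. Each difference is within $Nr$ of a multiple $F_0z_\xi$. The integers $z_\xi$ are distinct and satisfy $|z_\xi|\le2W/F_0\le2cn$. Since $(2N+1)r<F_0$, the entries of $\partial_lz$ are divisible by $m_l$.

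Suppose that no $c$ works. Then one pattern, with at least two points, has a sequence of counterexamples with $\|z^{(i)}\|/n_i\to0$. In particular $n_i\to\infty$. Pass to a subsequence on which $w^{(i)}\to w$ and all $z^{(i)}$ lie in a rational subspace $Y$ whose proper rational subspaces each contain only finitely many terms.

Let $Y'\subsetneq Y$ be rational. Put $d=\dim Y/Y'$ and $r_l=\dim\partial_lY-\dim\partial_lY'\le d$. Identify the integer points of $Y$ modulo $Y'$ with $\mathbb Z^d$. There are $r_l$ independent forms on this quotient that are rational combinations of entries of $\partial_l$. Their $q_l$-adic absolute values at $z^{(i)}$ are $O(1/m_l^{(i)})$. Complete them with coordinate forms, and use the coordinate forms at infinity. The product in the subspace theorem is then
$$O\Big(n_i^{\,d-\sum_lw_l^{(i)}r_l}\Big).$$
If $\sum w_lr_l>d$, the images of the $z^{(i)}$ eventually lie in finitely many proper subspaces. This follows from the subspace theorem, or from the product formula when $d=1$. It contradicts the choice of $Y$.

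Therefore $\sum w_lr_l\le d$ for every $Y'$. For large $i$, uniformly in $Y'$,
$$\frac{g_0}{g}\sum_lw_l^{(i)}r_l\le\frac{g_0}{g}\left(1+\|w^{(i)}-w\|_1\right)d\le d.$$
By Lemma 4 the pattern is $(g_0/g)w^{(i)}$-admissible, a contradiction. ∎

## V. Tightness of the multirate atomic relaxation

### A. A null space inequality

If vectors of norms $a_\xi$ are added over a block $B$, their sum has norm at least
$$\Psi_B(a)=\Big(2\max_{\xi\in B}a_\xi-a(B)\Big)_+.$$
Put $\Phi(a)=\sum_lw_l\sum_{B\in\Pi_l}\Psi_B(a)$ and $\rho=1/(g_0-\log s)<1$.

**Lemma 6.** *Consider a $w$-admissible pattern on $E$ with $\sum w_l=g_0$. For every $a\in\mathbb R_+^E$ and every $S\subseteq E$ with $|S|\le s$,*
$$a(S)\le\rho\,\big(a(E\setminus S)+\Phi(a)\big).$$

*Proof.* Let $G=2^{g_0}>2s$. For $\nu\in\mathbb R_+^E$, put
$$\Theta_B(\nu)=\sum_{\xi\in B}\nu_\xi\log\frac{2\nu_\xi}{\nu(B)},$$
where terms with $\nu_\xi=0$ vanish. Applying (3) to the law $\nu/\nu(E)$ gives
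$$\sum_lw_l\sum_{B\in\Pi_l}\Theta_B(\nu)\ge\sum_\xi\nu_\xi\log\frac{G\nu_\xi}{\nu(E)}.\tag{6}$$
We use (6) for the level sets of $a$ above a threshold $t$, and for one further vector that accounts for everything below $t$.

The map $\eta(b)=b(1-\ln b)$ is an increasing bijection of $[0,1]$. For $t>0$, define $b_\xi\in[0,1]$ by
$$t\,\eta(b_\xi)=\min(a_\xi,t).$$
If $a$ has at least $G$ nonzero entries, continuity gives a $t$ with $b(E)=G$, and we set $\nu=(t\ln2)\,b$. Otherwise set $t=0$ and $\nu=0$. In both cases the right side of (6) equals $tG-\sum_\xi\min(a_\xi,t)$. Moreover, the level sets $E_u=\{a>u\}$ have at most $G$ elements for $u\ge t$.

We claim that every block satisfies
$$\Theta_B(\nu)+\int_t^\infty\Theta_B(\mathbf 1_{E_u})\,du\le\Psi_B(a).\tag{7}$$
Label by $1$ an element of $B$ where $a$ is largest. We may assume $a_1>0$. Write $\sum'$ for sums over $B\setminus\{1\}$. For $t>0$, the bound $b(B)\ln(2b_1/b(B))\le2b_1-b(B)$ gives
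$$\frac{\Theta_B(\nu)}t\le\eta(b_1)-\sum\nolimits'\eta(b_\xi)+\Big(b_1-\sum\nolimits'b_\xi\Big)\ln b_1.\tag{8}$$

Suppose first that $a_1\le t$, so that the integral in (7) vanishes. If $b_1\ge\sum'b_\xi$, the last term of (8) is nonpositive, and (7) follows. If $b_1<\sum'b_\xi$, every term of $\Theta_B(\nu)$ is nonpositive, and (7) follows again.

Suppose next that $a_1>t$. Then $b_1=1$ if $t>0$, so for every $t\ge0$,
$$\Theta_B(\nu)\le t-\sum\nolimits'\min(a_\xi,t).$$
Since $k\log(2/k)\le2-k$ for integers $k\ge1$, the integral is at most $(a_1-t)-\sum'(a_\xi-t)_+$. Adding the two bounds proves (7).

Now sum (7) with weights $w_l$, use (6), and add $a(E)=\sum\min(a_\xi,t)+\int_t^\infty|E_u|\,du$. With $\varphi(k)=k\log(2G/k)$, we obtain
$$\Phi(a)+a(E)\ge tG+\int_t^\infty\varphi(|E_u|)\,du.$$
The function $\varphi$ is concave and $\varphi(0)=0$. Also $\varphi(G)=G\ge\varphi(s)$, because $G/s\ge2$. Hence $\varphi(k)\ge\varphi(s)\min(k,s)/s$ on $[0,G]$, and
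$$\Phi(a)+a(E)\ge\frac{\varphi(s)}s\int_0^\infty\min(|E_u|,s)\,du\ge(1+g_0-\log s)\,a(S).$$
Subtracting $a(S)$ finishes the proof. ∎

Off the grid, colliding spikes are not exactly aligned. We handle this by dualizing Lemma 6 with function-valued coefficients, on which a misalignment acts as an isometry.

**Lemma 7.** *In the setting of Lemma 6, let each $U_{l,\xi}$ be a translation operator multiplied by a scalar of modulus one. Let $\phi\in\mathcal B_{\tau'}$ have norm at most one. Then there are $u_{l,B}\in\mathcal B_{\tau'}$ with $\|u_{l,B}\|_\infty\le\rho w_l$ such that*
$$P_\xi=\sum_lU_{l,\xi}\,u_{l,[\xi]_l}$$
*equals $\phi$ for $\xi\in S$ and has norm at most $\rho$ for $\xi\notin S$.*

*Proof.* The unit ball $\mathcal U$ of $\mathcal B_{\tau'}$ is convex and weak-* compact in $L^\infty$. So is the set $\mathcal C$ of tuples $(P_\xi+\mathbf 1_{\xi\notin S}\,v_\xi)_\xi$ with $u_{l,B}\in\rho w_l\,\mathcal U$ and $v_\xi\in\rho\,\mathcal U$.

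The seminorm $\|h\|_*=\sup_{u\in\mathcal U}|\int uh|$ on $L^1$ is invariant under the transposes of the $U_{l,\xi}$. Given $(h_\xi)\in(L^1)^E$, put $a_\xi=\|h_\xi\|_*$. The support function of $\mathcal C$ at $(h_\xi)$ equals
$$\rho\sum_lw_l\sum_{B\in\Pi_l}\Big\|\sum_{\xi\in B}U_{l,\xi}^{\mathsf T}h_\xi\Big\|_*+\rho\,a(E\setminus S).$$
By the triangle inequality and Lemma 6, this is at least $a(S)\ge\operatorname{Re}\sum_{\xi\in S}\int\phi h_\xi$. The separation theorem shows that $(\mathbf 1_{\xi\in S}\,\phi)_\xi\in\mathcal C$. ∎

### B. Approximate certificates

Lemma 7 controls finitely many locations, whereas a certificate must be bounded on the whole band. We therefore add the frequencies at which many aliases meet, repeat this several times, and average.

Fix $\tau'\in(\tau,1)$ and an integer $J$ with $\rho_1=\rho(1+g_0/J)<1$. Define $N_0=s$, $N_{j+1}=N_j+(N_j+1)^p$ and $N=N_J$. Let $K$ be given by Proposition 5.

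**Proposition 8.** *For all $D\ge1$ and $\epsilon\in(0,1)$ there are $R$ and $C_1$ such that $\mathsf S(N,K,R)$ implies the following, for all delays. For every $S\subset[0,W]$ with $1\le|S|\le s$ and every $\phi\in\mathcal B_{\tau'}$ of norm at most one, some dual polynomial $Q$ satisfies*

1. *$|Q-\phi|\le\epsilon$ on $S+[-D,D]$;*
2. *$|Q|\le\max(|\phi|,\rho_1)+\epsilon$ on $[0,W]$;*
3. *$\|Q\|_\infty\le g_0+1$ and $\|Q\|_{\rm coef}\le C_1$.*

*Proof. Step 1: auxiliary frequencies.* Put $E_0=S$. To obtain $E_{j+1}$ from $E_j$, consider each nonempty set $A$ of samplers and each tuple $(\xi_l)\in E_j^A$. Add one minimizer over $[0,W]$ of $f\mapsto\max_{l\in A}d_l(f,\xi_l)$. Then $|E_J|\le N$.

Let $\lambda\ge9K$ be a large constant, and put $R=D\lambda^{3(p+1)N^2+3}$. There are at most $(p+1)N^2$ numbers $|\xi-\xi'|$ and $d_l(\xi,\xi')$ with $\xi,\xi'\in E_J$. Hence, for some $r=D\lambda^{3i}$ with $i\ge0$ and $\lambda^3r\le R$, none of them lies in $(r,\lambda^3r)$.

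The relation $|\xi-\xi'|\le r$ is then an equivalence on $E_J$. Keep one point of earliest generation from each class. Call the resulting set $E$, and put $E^j=E\cap E_j$. The points of $E$ are at least $\lambda^3r$ apart, and each point of $E_j$ is within $r$ of $E^j$. The relations $d_l\le r$ define a pattern on $E$, which is admissible by property $\mathsf S$.

Say that sampler $l$ *links* $f$ to $E^j$ if $d_l(f,\xi)\le\lambda^2r$ for some $\xi\in E^j$. We claim:

> $(*)$ Let $j<J$ and $f\in[0,W]$. If the samplers linking $f$ to $E^j$ have total weight greater than one, then $f$ is within $\lambda^3r/3$ of $E^{j+1}$.

Let $A$ be this set of samplers, with witnesses $\xi_l$. The corresponding minimizer $z\in E_{j+1}$ has $d_l(z,f)\le2\lambda^2r$ for all $l\in A$. If $|z-f|>2K\lambda^2r$, then (3) for the uniform law on $\{z,f\}$ would give $\sum_{l\in A}w_l\le1$. So $f$ is within $2K\lambda^2r+r\le\lambda^3r/3$ of $E^{j+1}$, as claimed.

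*Step 2: coefficients.* Choose a point $\xi_B$ in each block $B$. For $\xi\in B\in\Pi_l$, let $k_{l,\xi}$ be the integer with $|\xi-\xi_B-k_{l,\xi}F_l|\le r$. Put
$$U_l^ku=e^{i2\pi\gamma_lkF_l}\,u(\cdot-kF_l),\qquad U_{l,\xi}=U_l^{k_{l,\xi}}.$$

For each $j<J$, apply Lemma 7 to the pattern restricted to $E^j$, with distinguished set $E^0$. Give coefficient zero to the blocks that miss $E^j$. The functions $P_\xi$ are now defined for all $\xi\in E$. They equal $\phi$ on $E^0$. Their norm is at most $\rho$ on $E^j\setminus E^0$ and at most $\rho g_0$ on $E^{j+1}\setminus E^j$. By $(*)$, it is at most $\rho$ outside $E^{j+1}$.

Average over $j$. We get coefficients with $\|u_{l,B}\|_\infty\le\rho w_l$, equal to zero unless $B$ meets $E^{J-1}$, such that
$$P_\xi=\phi\quad(\xi\in E^0),\qquad\|P_\xi\|_\infty\le\rho_1\quad(\xi\in E\setminus E^0).$$

*Step 3: periodization.* Define
$$v_{l,B}(f)=u_{l,B}(f)\,\kappa\!\left(\frac{f-\xi_B}{\lambda r}\right),\qquad Q=\sum_l\sum_{B\in\Pi_l}\sum_{k\in\mathbb Z}U_l^kv_{l,B}.$$
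For $\lambda\ge1/(1-\tau')$, the Fourier transform of $v_{l,B}$ is continuous, supported in $[-1,1]$ and bounded by $w_l\lambda r$. Poisson summation gives
$$\sum_kU_l^kv_{l,B}(f)=\frac1{F_l}\sum_{t\in\gamma_l+\mathbb Z/F_l}\hat v_{l,B}(t)\,e^{i2\pi ft}.$$
Thus $Q$ is a dual polynomial with $\|Q\|_{\rm coef}\le3Ng_0R$.

For fixed $l$, the centres $\xi_B+kF_l$ are at least $\lambda^3r$ apart. At any $f$, the terms centred farther than $\lambda^2r/2$ contribute $O(g_0/\lambda^2)$ in total. At most one term per sampler remains. This proves 3 for large $\lambda$.

Suppose that $|f-\xi|\le\lambda^3r/3$ for some $\xi\in E$. Only the terms centred within $r$ of $\xi$ can remain. Since $\kappa$ is Lipschitz,
$$Q(f)=P_\xi(f)\,\kappa\!\left(\frac{f-\xi}{\lambda r}\right)+O(g_0/\lambda).$$
For large $\lambda$ this proves 2 at such points. It also proves 1, because $S+[-D,D]$ lies within $2r$ of $E^0$.

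At any other $f\in[0,W]$, each remaining nonzero term comes from a sampler linking $f$ to $E^{J-1}$. By $(*)$, these samplers have total weight at most one. So $|Q(f)|\le\rho+O(g_0/\lambda^2)$, which completes 2. ∎

### C. Exact certificates

Let $\beta=(\tau'-\tau)/(2s)$, and define
$$\zeta(f)=2\beta\int_0^f\kappa(\beta u)\,du,\qquad Z(f)=\prod_{\xi\in S}\zeta(f-\xi)^2.$$
The function $\zeta\in\mathcal B_\beta$ increases from $-1$ to $1$ and has a simple zero at the origin. Hence $Z\in\mathcal B_{\tau'-\tau}$ takes values in $[0,1]$ and vanishes exactly on $S$.

**Theorem 9** (Transfer of certificates). *There are constants $R,C_2,\theta>0$ such that $\mathsf S(N,K,R)$ implies the following, for all delays. For every $S\subset[0,W]$ with $1\le|S|\le s$ and every $\phi\in\mathcal B_\tau$ of norm at most one, some dual polynomial $Q$ satisfies $\|Q\|_{\rm coef}\le C_2$ and*
$$|Q|\le1-\theta Z,\qquad|Q-\phi|\le Z/\theta\qquad\text{on }[0,W].$$

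*Proof.* Put $\theta=(1-\rho_1)/10$. Choose $D\ge1$ with $\zeta(D)^{2s}\ge1-\rho_1$, and let $\Omega=S+[-D,D]$. Then $Z\ge1-\rho_1$ outside $\Omega$.

For $\xi\in S$ and $1\le k\le2s$, the map $h\mapsto(h-h(\xi))/\zeta(\cdot-\xi)$ is bounded from $C^k(\Omega)$ to $C^{k-1}(\Omega)$, uniformly in $S$. On $[\xi-1,\xi+1]$ this follows from Taylor's formula. Elsewhere, $1/\zeta(\cdot-\xi)$ has bounded derivatives. Dividing twice at each point of $S$, we can write any smooth $h$ as
$$h=h_1+h_2Z\ \text{ on }\Omega,\qquad\|h_1\|_\infty+\sup_\Omega|h_2|\le C_0\|h\|_{C^{2s}(\Omega)}.\tag{9}$$
Here $h_1$ is a combination of products of fewer than $2s$ translates of $\zeta$, so $h_1\in\mathcal B_{\tau'}$.

Consider the error $h$ between a target function and its approximant in Proposition 8. It belongs to $\mathcal B_1$ and is bounded by $g_0+2$, so Bernstein's inequality bounds its derivative of order $2s+1$. It is also at most $\epsilon$ on $\Omega$. By the Landau–Kolmogorov inequality on intervals of length two, $\|h\|_{C^{2s}(\Omega)}\to0$ uniformly as $\epsilon\to0$. Fix $\epsilon\le\theta$ so small that the right side of (9) is at most $\theta$. This fixes $R$.

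Start from $\phi_0=\phi(1-Z)\in\mathcal B_{\tau'}$. Given $\phi_i\in\mathcal B_{\tau'}$ of norm at most $\theta^i$, apply Proposition 8 and (9) to $\phi_i/\theta^i$. After scaling back, we get a dual polynomial $Q_i$ with
$$\phi_i-Q_i=\phi_{i+1}+\varepsilon_iZ\ \text{ on }\Omega,\qquad\|\phi_{i+1}\|_\infty+\sup_\Omega|\varepsilon_i|\le\theta^{i+1}.$$
The sum $Q=\sum_iQ_i$ has $\|Q\|_{\rm coef}\le2C_1$.

On $\Omega$, we have $Q=\phi(1-Z)-Z\sum_i\varepsilon_i$ with $|\sum_i\varepsilon_i|\le2\theta$. This gives both bounds there. On $[0,W]\setminus\Omega$, we have $|\phi_0|\le\rho_1$, so
$$|Q|\le\rho_1+\theta+\sum_{i\ge1}(1+\theta)\theta^i\le1-\theta.$$
There we also have $|Q-\phi|\le2\le Z/\theta$. ∎

*Proof of Theorem 1.* Take $R$ from Theorem 9, and then $c,C$ from Proposition 5. Assume that $\mathsf S(N,K,R)$ holds. If $\mu^\star=0$, the only solution is zero. Otherwise let $S$ be the support of $\mu^\star$, and let $\mu$ solve (1). Then $\|\mu\|\le\|\mu^\star\|$, and every $Q$ from Theorem 9 satisfies
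$$\Big|\int Q\,d(\mu-\mu^\star)\Big|\le2C_2\sigma.$$

First take for $\phi$ the function witnessing resolvability. Since $Q=\phi$ on $S$,
$$\|\mu^\star\|=\int Q\,d\mu^\star\le\|\mu\|-\theta\int Z\,d|\mu|+2C_2\sigma.$$
Therefore $\int Z\,d|\mu|\le2C_2\sigma/\theta$.

Next take $\phi(f)=e^{i2\pi ft}$ with $|t|\le\tau$. This gives
$$|x_\mu(t)-x_{\mu^\star}(t)|\le2C_2\sigma+\theta^{-1}\int Z\,d|\mu|\le2C_2(1+\theta^{-2})\,\sigma,$$
which is (2) after enlarging $C$. If $\sigma=0$, the entire functions $x_\mu$ and $x_{\mu^\star}$ agree on an interval, so $\mu=\mu^\star$. ∎

## VI. Applications

### A. The number of samplers

**Corollary 10.** *Fix $s,\tau,\delta$, any bandwidth $W$ and any nominal rates $L_l>0$, and draw the rates as in (R). If $p\ge\lfloor\log s\rfloor+2$, then for each sufficiently large $T$ the conclusion of Theorem 1 holds with probability at least $1-\delta$.*

*If $p\le\lfloor\log s\rfloor+1$ and $W>2^p\max_lF_l$, then for all large $T$ no method recovers all $\tau T$-resolvable spectra with at most $s$ spikes, even without noise.*

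*Proof.* In the first case choose $g\in(\log(2s),p)$. The bound on $TW$ in (R) grows like $T^{p/g}$, so it holds for large $T$. The second case is Theorem 2(b). ∎

For example, twelve samplers can recover 2047 spikes at any ratio of bandwidth to sampling rate, given a long enough window. Eleven cannot do so for 1024 spikes.

### B. An exact sparsity threshold

**Corollary 11.** *Fix integers $k\ge2$ and $d\ge1$. Draw $p=kd$ rates as in (R), with $TL_l=n$ and $TW=n^d\log n$, and let $n\to\infty$.*

*For $s=2^{k-1}-1$, the conclusion of Theorem 1 eventually holds with probability at least $1-\delta$, with $C$ independent of $n$. For $s=2^{k-1}$, no estimator satisfies (2) with a constant independent of $n$, even on positive spectra.*

*Proof.* For the first claim, take $g\in(\log(2^k-2),k)$. For the second, apply Theorem 2(a) with $k$ groups of $d$ samplers. For every $\sigma>0$ and all large $n$, the same noisy data are consistent with two waveforms at distance at least one. Any estimator has error at least $1/2$ on one of them. ∎

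In this regime, the convex relaxation stably recovers exactly as many spikes as the best possible estimator.

### C. A low dimensional program

**Corollary 12.** *Suppose that $\mathsf S(N,K,R)$ holds, that $\sigma=0$, and that each sampler takes at least $2s$ samples. If $\mu^\star$ has at most $s$ spikes, then the samples determine a set $\mathcal G\subset[0,W]$ that contains its support and whose size is bounded in terms of $p$ and $s$ alone. Under Theorem 1, Program (1) restricted to $\mathcal G$ is a second-order cone program with the same unique solution.*

*Proof.* Prony's method gives, for each $l$, the set $O_l$ of at most $s$ residues modulo $F_l$ that carry a nonzero aliased amplitude. Put $\mathcal G_0=\emptyset$. Let $\mathcal G_{j+1}$ consist of the $f\in[0,W]$ that are congruent to a point of $O_l\cup\mathcal G_j$ modulo $F_l$ for samplers of total weight greater than one. These sets increase, because $g_0>1$.

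By the two-point case of property $\mathsf S$ with $r$ small, residues for samplers of total weight greater than one determine at most one frequency. Hence $|\mathcal G_{j+1}|\le(s+1+|\mathcal G_j|)^p$.

Suppose that the set $S'$ of spikes outside $\mathcal G_j$ is nonempty. Apply (3) to the uniform law on $S'$, with the partitions given by exact congruence. The entropy $H(X\mid[X]_l)$ is at least the probability that $X$ is not alone in its block. So some $f\in S'$ is alone in $S'$ for samplers of total weight at least $g_0-\log s>1$.

For each such sampler, the residue of $f$ either belongs to $O_l$ or is shared with a spike in $\mathcal G_j$. Thus $f\in\mathcal G_{j+1}$, and $\mathcal G=\mathcal G_s$ contains the support. ∎

In case (P), and in exact arithmetic, each candidate comes from one application of the Chinese remainder theorem. For fixed $p$ and $s$, the reduced program is therefore set up by $p$ Prony steps of order $s$ and a bounded number of such applications.
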